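# On Exact Robust Planning: Adjacent Uncertainty Set and a Horizon-Free Peeling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacent $R$-contamination uncertainty set of Hwang and Hong lets an adversary redirect the agent only to neighboring states. This restriction turns robust planning from an ordinary Markov decision process (MDP) into a stochastic game. We ask whether the game can nevertheless be solved by shortest-path computations in the grid worlds that motivate it. We show that it can. If moves are deterministic and reversible and all steps have the same cost, a deterministic, strongly polynomial algorithm finds the exact robust value in $O(mn\log^2 n)$ operations for $n$ states and $m$ moves. The bound is independent of the discount factor, the robustness level and the terminal values. Earlier path-based algorithms required both no discounting and zero step cost. We also show that an independently trained pessimistic agent can fail almost completely on this class, and that state-dependent step costs suffice to encode any discounted simple stochastic game in linear size.

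**Index Terms:** Robust reinforcement learning, uncertainty set, tug-of-war, strongly polynomial algorithm.

## I. Introduction

Under the $R$-contamination model [2], an adversary takes over each transition with probability $R$ and may send the agent anywhere. Its best destination does not depend on the current state. The robust problem therefore has the same optimal policies as the nominal MDP (N-MDP) with discount factor $\gamma(1-R)$ [3, Prop. F.1].

Hwang and Hong [1] confine the adversary to the states reachable in one nominal step. The resulting policies keep away from cliffs and holes, but the reduction to an MDP is lost. Two remedies are offered in [1]. ARQ-Learning iterates the robust Bellman operator, with a guarantee polynomial in the horizon $1/(1-\gamma)$. PRQ-Learning replaces the adversary by a *pessimistic agent* that solves the N-MDP with negated costs. In a grid world, such an agent typically follows a shortest path to a bad terminal state.

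This suggests a question. *In grid worlds, do nominal shortest paths suffice to find the true adversary and the exact robust policy, at a cost independent of the horizon?* We show that the pessimistic agent's paths do not suffice, whereas $O(n\log^2 n)$ adaptively chosen shortest-path computations do.

### A. Related Works

With deterministic nominal moves, the adjacent model coincides with the probabilistic action-robust model of [4]. When moves are also reversible, it is biased tug-of-war [5], [6] with a discount and a running cost.

The closest algorithms treat tug-of-war with **no discount and no running cost**. For $R=1/2$, Lazarus et al. [7] repeatedly find a steepest path between solved states and interpolate along it. Kyng et al. [8] implement this in expected time $O(n(m+n\log n))$, also allowing edge lengths. Peres and Šunić [9] handle every $R$ by means of a biased slope, answering a question of [6]. Their algorithm uses $O(n^2)$ rounds of all-pairs shortest paths.

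With discounting, one can use general algorithms for turn-based stochastic games. These are strongly polynomial when the discount factor is fixed [10], [11]. A recent preprint of OpenAI, described and extended in [12], gives time polynomial in the bit length for arbitrary discount factors. Strongly polynomial algorithms are now known for deterministic games [13], [14], with an explicit bound of $O(m+n^{181})$ in the mean-payoff case [14]. Our games, however, have a chance move at every state. We know of no earlier strongly polynomial bound for them when the discount factor is part of the input.

We borrow peeling from [7], [9], distance envelopes from [8], and comparison with cones from [5], [6]. Functions of the distance to the boundary serve as barriers for the continuum equation $-\Delta_\infty u=1$ in [15]. Our implementation uses Megiddo's parametric search [16].

### B. Challenges

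Two obstacles prevent a direct extension of [7]–[9].

- Those algorithms rank paths by a slope that is constant along a solved path. With a discount or a step cost, that slope is no longer constant.
- The value can have interior peaks. For instance, if $\gamma=1$, steps cost one and all terminal values are zero, then every path between terminals has slope zero, although the value is not constant.

### C. Our Contributions

- We construct a one-parameter family of *profiles* that covers both slopes and peaks, together with a scalar *slack* computed by one shortest-path search. Every zero of the slack reveals the exact value of a state and its worst neighbor (Theorem 1).
- We prove that the pessimistic agent can lose almost the entire goal reward, for any $0<R<1/2$ (Theorem 2).
- Our main result is an exact $O(mn\log^2 n)$ algorithm (Theorem 3). It covers the undiscounted case too, where it also improves the running time obtained in [9].
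- We show that extending this bound to state-dependent costs would solve all discounted simple stochastic games in nearly quadratic time (Theorem 4).

### D. Outline

Section II fixes the model. Section III develops the profiles and examines the pessimistic agent. Section IV gives the algorithm, and Section V treats state-dependent costs. All proofs are in the appendices.

## II. Preliminaries

Consider a finite deterministic N-MDP in which action $a$ leads from $s$ to $f(s,a)$ at cost $c(s)$. The neighboring set of $s$ is $\mathcal N_s=\{f(s,a):a\in\mathcal A\}$. The adjacent uncertainty set [1] consists of the distributions $(1-R)\bar p_s^a+Rq$, where $\bar p_s^a$ is the point mass at $f(s,a)$ and $q$ is supported on $\mathcal N_s$. A set $\mathcal B\subseteq\mathcal S$ of terminal states carries arbitrary values $g$.

Let $0<R<1$, $\alpha=\gamma(1-R)$ and $\beta=\gamma R$. For $0<\gamma<1$, minimizing the robust Bellman operator of [1] over actions shows that the optimal robust value $V^\star$ is the unique solution of

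$$
V(s)=\mathbf TV(s):=c(s)+\alpha\min_{x\in\mathcal N_s}V(x)+\beta\max_{x\in\mathcal N_s}V(x)\quad(s\notin\mathcal B),\qquad V=g\text{ on }\mathcal B. \tag{1}
$$

Moving to a neighbor of least $V^\star$ is an optimal robust policy. Put $n=|\mathcal S|$ and $m=n+\sum_{s\notin\mathcal B}|\mathcal N_s|$.

**Definition 1.** The environment is *reversible* if $x\in\mathcal N_s\Leftrightarrow s\in\mathcal N_x$ for all non-terminal $s,x$. It is *uniform* if $c(s)$ equals a constant $c\in\mathbb R$ at all non-terminal states.

Self-loops are allowed but not required. Examples are non-slippery FrozenLake, with the reward attached to the goal cell, and CliffWalking with an absorbing cliff.

For uniform reversible environments we also allow $\gamma=1$, provided every state can reach $\mathcal B$. Equation (1) still has a unique solution (Lemma 1), which we again call $V^\star$.

## III. Proposed Framework

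Throughout this section the environment is uniform and reversible.

### A. Proposed Profiles

Let $U$ be a nonempty connected set of non-terminal states, and let $\partial U=\bigcup_{s\in U}\mathcal N_s\setminus U$. Suppose that $V^\star$ is known on $\partial U$, and denote it there by $g$. Define

$$
\mu=\min_{\partial U}g,\qquad \nu=\max_{\partial U}g,\qquad \kappa(y)=c-(1-\gamma)y,\qquad K=|U|+2.
$$

Two cases are immediate. If $\partial U=\emptyset$, then $V^\star=c/(1-\gamma)$ on $U$. If $\mu=\nu$ and $\kappa(\mu)=0$, then $V^\star=\mu$ on $U$. Moreover, the substitution

$$
(V,g,c,\alpha,\beta)\mapsto(-V,-g,-c,\beta,\alpha) \tag{2}
$$

preserves (1) and replaces $\kappa(\mu)$ by $-\kappa(\nu)\ge-\kappa(\mu)$. The following assumption therefore loses no generality.

**Assumption 1.** $\partial U\ne\emptyset$ and $\kappa(\mu)\ge0$. If $\kappa(\mu)=0$, then $\mu<\nu$.

**Definition 2.** A *profile* is a sequence $(F_k)_{k\ge-1}$ with $F_k=c+\alpha F_{k+1}+\beta F_{k-1}$ for all $k\ge0$. We extend it to $[-1,\infty)$ by linear interpolation, so that

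$$
F(\rho)=c+\alpha F(\rho+1)+\beta F(\rho-1)\qquad\text{for every real }\rho\ge0. \tag{3}
$$

We use two profiles that start at height $t$.

- The *peaked* profile $P^t$ has $P^t_0=t$ and $P^t_{-1}=P^t_1=(t-c)/\gamma$.
- The *anchored* profile $A^t$ has $A^t_0=t$ and $A^t_K=\mu$.

Their entries are affine in $t$, and they coincide at exactly one value $t_0$. For $t\ge\nu$, set $F^t=P^t$ if $t\le t_0$, and $F^t=A^t$ if $t\ge t_0$. Lemma 2 verifies that these objects are well defined, that $F^t$ is strictly decreasing on $[0,\infty)$, and that $F^t_K\le\mu$.

### B. Depth and Slack

Fix $t\ge\nu$. The *depth* of $z\in\partial U$ is the unique $r(z)\in[0,K]$ with $F^t(r(z))=g(z)$. The depth of $s\in U$ is

$$
r(s)=\max_{z\in\partial U}\{r(z)-d(s,z)\}. \tag{4}
$$

Here $d(s,z)$ is the length of a shortest path from $s$ to $z$ whose states, except possibly the last, lie in $U$. The *slack* is

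$$
\Delta(t)=\min\Big\{\min_{s\in U,\ x\in\mathcal N_s\cap\partial U}\big[r(x)-r(s)+1\big],\ \ \min_{s\in U,\ x\in\mathcal N_s}\big[r(x)+r(s)-1\big]\Big\}. \tag{5}
$$

A term of the first kind vanishes when the profile fits a path between two solved states. A term of the second kind vanishes when two paths meet at a peak.

**Theorem 1.** *Let Assumption 1 hold, and let $t_1$ be the least $t\ge\max\{\nu,t_0\}$ with $A^t_{K-1}\ge\nu$.*

*(a) The slack is continuous, and $\Delta(\nu)\le0<\Delta(t_1)$.*

*(b) If $\Delta(t)=0$ and the pair $(s,x)$ attains the minimum in (5), then*

$$
V^\star(s)=F^t(r(s)),\qquad V^\star(x)=F^t(r(s)-1)=\max_{y\in\mathcal N_s}V^\star(y).
$$

*Proof:* See Appendix A. ∎

**Remark 1.** Take $\gamma=1$, $R=1/2$, $c=1$, and one state $s$ between terminals of values $0$ and $1$. Then $P^t_k=t-k^2$. At $t=7/4$ the terminals have depths $5/4$ and $3/4$, so $r(s)=1/4$ and $\Delta(t)=0$. Theorem 1 gives $V^\star(s)=3/2$, which exceeds both terminal values.

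### C. Comparison

The state $x$ in Theorem 1 solves the maximization that the pessimistic agent of [1] is meant to approximate. To compare the two, assume that both agents of PRQ-Learning are trained perfectly. Let $\phi(s)$ be the successor chosen by an optimal policy of the N-MDP with negated costs. The fixed point of the robust agent's update satisfies

$$
W(s)=c+\alpha\min_{x\in\mathcal N_s}W(x)+\beta W(\phi(s)),\qquad W=g\text{ on }\mathcal B. \tag{6}
$$

A *PRQ policy* is a deterministic policy that is greedy for $W$. We write $V^\pi$ for the worst-case cost of a policy $\pi$.

**Theorem 2.** *Let $0<R<1/2$ and $0<\varepsilon<1$. There is a uniform reversible grid world with $c=0$, $\gamma<1$, terminal values in $[-1,1]$ and a state $o$ such that*

$$
V^\star(o)\le-1+\varepsilon,\qquad\text{while}\qquad V^\pi(o)\ge-\varepsilon\ \text{ for every PRQ policy }\pi.
$$

*Proof:* See Appendix B. ∎

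In this example the pessimistic agent heads for a distant trap and ignores nearby holes. Theorem 1 instead treats every solved state as a possible target, at its robust value.

## IV. Proposed AR-Peeling: Uniform Costs

Applying Theorem 1 repeatedly gives **A**djacent **R**obust **Peeling**.

> **Algorithm 1: AR-Peeling**
>
> Mark the terminal states as solved. While an unsolved state remains:
>
> 1. Choose a connected component $U$ of the unsolved states.
> 2. If one of the two immediate cases applies, solve $U$ and start the next round. Otherwise enforce Assumption 1, using (2) if necessary.
> 3. Find a zero of $\Delta$ in $[\nu,t_1]$ and a pair $(s,x)$ attaining (5).
> 4. Compute $V^\star(s)$, undo (2) if it was used, and mark $s$ as solved.

Any zero is acceptable in step 3, so the search needs no monotonicity of $\Delta$.

**Theorem 3.** *In every uniform reversible environment, AR-Peeling computes $V^\star$ exactly and deterministically with $O(mn\log^2n)$ additions, subtractions, multiplications, divisions and comparisons. The implied constant is absolute. For rational input, all intermediate numbers have polynomial bit length.*

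*Proof:* See Appendix C. ∎

On a grid the bound is $O(n^2\log^2n)$. If the moves are initially unknown, one observation of each state-action pair determines all neighboring sets.

**Remark 2.** Suppose that $\gamma<1$ and that cliff cells charge $C$ and return the agent to a start state $s_0$. Treat them as terminals of value $C+\gamma\zeta$. The resulting value at $s_0$ is a $\gamma$-Lipschitz function of $\zeta$, and its fixed point is the true value. Bisection approximates this point with one call to AR-Peeling per bit.

## V. State-Dependent Costs

Consider a game with discount factor $\lambda\in(0,1)$, real costs $b$, and value equations

$$
W(v)=b(v)+\lambda\max_{i}\min_{j}\big[R\,W(v^+_{ij})+(1-R)\,W(v^-_{ij})\big]. \tag{7}
$$

The indices range over nonempty finite sets depending on $v$ and on $(v,i)$, respectively, and $v^\pm_{ij}$ are arbitrary positions. Let $N$ be the number of triples $(v,i,j)$. For $R=1/2$, this form includes every discounted simple stochastic game, that is, every discounted game on a directed graph with maximizing, minimizing and fair-coin positions.

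**Theorem 4.** *For every game (7), there is a reversible environment with state-dependent costs, no terminals and $m=O(N)$ whose states include the positions and satisfy $V^\star(v)=W(v)$. Its discount factor $\gamma\in(0,1)$ is a root of a polynomial of degree at most six determined by $R$ and $\lambda$. Given $\gamma$, the construction takes $O(N)$ operations.*

*Proof:* See Appendix D. ∎

Computing with one algebraic number of bounded degree costs a constant factor. Hence the operation bound of Theorem 3, if valid without uniformity, would solve all these games in $O(N^2\log^2N)$ operations. An affine rescaling shows that costs in any interval $[1,1+\varepsilon]$ already suffice. This is a reduction, and we claim no unconditional lower bound.

## VI. Conclusion

With deterministic reversible moves and a common step cost, robust planning under the adjacent uncertainty set reduces to $O(n\log^2n)$ shortest-path searches, whatever the horizon. An independently trained pessimistic agent does not solve this problem, and varying the step costs restores the full generality of discounted simple stochastic games. Our results are theoretical, and stochastic nominal dynamics remain outside their scope.

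## Appendix A: Proof of Theorem 1

We use Lemmas 1 and 2, proved at the end of this appendix. Write $F=F^t$. If $t\ge t_0$, a boundary state of value $\mu$ has depth $K$ and is at distance at most $|U|$ from every state of $U$. Thus

$$
t\ge t_0\quad\Longrightarrow\quad r(v)\ge2\ \text{ for all }v\in U. \tag{8}
$$

**Part (a).** The entries $F^t_k$ are continuous in $t$ and strictly decreasing in $k\ge0$. Hence the depths and the slack are continuous.

At $t=\nu$, some $z\in\partial U$ has depth $0$. For $s\in U$ with $z\in\mathcal N_s$, both $1-r(s)$ and $r(s)-1$ appear in (5). So $\Delta(\nu)\le0$.

At $t=t_1$, all boundary depths lie in $[K-1,K]$. By (4) and (8), all depths in $U$ lie in $[2,K-1]$. Every term of (5) is then at least $1$.

**Part (b).** Let $v\in U$. By (4), $r(y)\le r(v)+1$ for all $y\in\mathcal N_v$. Equality holds for the next state on a shortest path to a maximizer in (4). If $y\in U$, reversibility also gives $r(y)\ge r(v)-1$. Together with $\Delta(t)\ge0$, this yields

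$$
|r(v)-1|\le r(y)\le r(v)+1\qquad(v\in U,\ y\in\mathcal N_v). \tag{9}
$$

In particular $r(v)\ge0$. We also have

$$
F(|r(v)-1|)=F(r(v)-1). \tag{10}
$$

For $t\le t_0$ this holds because $P^t$ is even on $[-1,1]$. For $t\ge t_0$ it follows from (8).

*Upper barrier.* Let $\overline V=F\circ r$, which equals $g$ on $\partial U$. By the preceding facts,

$$
\min_{\mathcal N_v}\overline V=F(r(v)+1),\qquad \max_{\mathcal N_v}\overline V\le F(r(v)-1).
$$

Equation (3) gives $\mathbf T\overline V\le\overline V$ on $U$. By Lemma 1, $V^\star\le\overline V$.

*Lower barrier.* Let $Z=\{s,x\}\cap U$. The vanishing term of (5) gives $r(x)=\pm(r(s)-1)$. Since $r(x)\ge0$, we get $r(x)=|r(s)-1|$. If $x\in U$, the term is of the second kind, so $r(s)=|r(x)-1|$ as well. Thus every $v\in Z$ has a neighbor $y\in Z\cup\partial U$ with $r(y)=|r(v)-1|$.

Define $\rho=r$ on $\partial U$ and

$$
\rho(v)=\min_{w\in Z}\{r(w)+d(v,w)\}\qquad(v\in U).
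$$

By (9), $\rho\ge r\ge0$, and $\rho=r$ on $Z$. Let $\underline V=F\circ\rho$, and fix $v\in U$.

Every $y\in\mathcal N_v$ satisfies $\rho(y)\le\rho(v)+1$. This follows from reversibility if $y\in U$, and from (9) if $y\in\partial U$. Therefore

$$
\min_{\mathcal N_v}\underline V\ge F(\rho(v)+1).
$$

If $v\notin Z$, the next state $y$ on a shortest path to a minimizing $w$ has $0\le\rho(y)\le\rho(v)-1$. If $v\in Z$, the neighbor $y$ found above has $\underline V(y)=F(\rho(v)-1)$ by (10). In both cases,

$$
\max_{\mathcal N_v}\underline V\ge F(\rho(v)-1).
$$

Hence $\underline V\le\mathbf T\underline V$ on $U$, and Lemma 1 gives $\underline V\le V^\star$.

The barriers agree at $s$ and $x$, which gives the two stated values. Finally, every $y\in\mathcal N_s$ satisfies $V^\star(y)\le\overline V(y)\le F(r(s)-1)$. ∎

The next lemma is standard; compare [5], [17].

**Lemma 1.** *If $V_1\le\mathbf TV_1$ and $V_2\ge\mathbf TV_2$ on a set $U$ of non-terminal states, and $V_1\le V_2$ on $\partial U$, then $V_1\le V_2$ on $U$. Equation (1) has exactly one solution.*

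*Proof:* If $\gamma<1$, a positive maximum $M$ of $V_1-V_2$ would satisfy $M\le\gamma M$. Existence follows because $\mathbf T$ is a contraction.

Let $\gamma=1$. By (2), assume $c\ge0$. If $c>0$ and $\epsilon>0$, the maximum $M$ of $V_1-(1+\epsilon)V_2$ over $U\cup\partial U$ cannot be attained in $U$, since that would give $M\le M-\epsilon c$. Letting $\epsilon\to0$ proves the comparison.

If $c=0$, suppose $M=\max(V_1-V_2)>0$. Among the maximizers, let $X\subseteq U$ consist of those with the largest $V_1$, and take $v\in X$. The two inequalities at $v$ force $\max_{\mathcal N_v}V_1-\max_{\mathcal N_v}V_2=M$. So every maximizer of $V_1$ on $\mathcal N_v$ also maximizes $V_1-V_2$, and hence $\max_{\mathcal N_v}V_1\le V_1(v)$. Since $V_1(v)\le\mathbf TV_1(v)$, the function $V_1$ equals $V_1(v)$ throughout $\mathcal N_v$. Thus $\mathcal N_v\subseteq X$, contradicting reachability of $\mathcal B$.

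For existence, the function equal to $g$ on $\mathcal B$ and to $\min_{\mathcal B}g$ elsewhere is a subsolution. Let $h_0=\max_{\mathcal B}g$ and $h_k=c+\alpha h_{k-1}+\beta h_{k+1}$, with $h_1$ large enough that $h_0<\dots<h_n$. Then $s\mapsto h_{\operatorname{dist}(s,\mathcal B)}$ is a supersolution above the subsolution. Iterating $\mathbf T$ from the subsolution converges monotonically to a solution. Uniqueness follows from the comparison. ∎

**Lemma 2.** *Under Assumption 1, $A^t$, $t_0$ and $t_1$ are well defined. For $t\ge\nu$, we have $F^t_K\le\mu$ and $F^t_0>F^t_1>\cdots$.*

*Proof:* With $D_k=F_{k-1}-F_k$, the profile recurrence becomes

$$
\alpha D_{k+1}=\beta D_k+\kappa(F_k). \tag{11}
$$

The difference $H$ of two profiles satisfies the recurrence with $c=0$. Induction in (11) gives two facts.

1. If $0\le H_0\le H_1$, then $H$ is nondecreasing on $k\ge0$. It is strictly increasing if $H_0<H_1$.
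2. If $H_j=0<H_{j-1}$, then $H_{-1}>H_0>\dots>H_j$.

By fact 1, each choice of $F_0$ and $F_K$ determines exactly one profile, and $P^t_K$ has slope at least $1$ in $t$. This defines $A^t$ and $t_0$. By fact 2, $A^t_{K-1}$ has positive slope in $t$, which defines $t_1$. For $t\ge t_0$ we have $P^t_K\ge\mu$, so fact 1 gives $A^t_1\le P^t_1$. Consequently, in both regimes,

$$
F_K\le\mu,\qquad D_1\ge t-P^t_1=\kappa(t)/\gamma.
$$

Since $\kappa$ is nonincreasing, (11) shows that the property "$D_k>0$ and $\kappa(F_k)\ge0$" passes from $k$ to $k+1$. If $\kappa(t)>0$, it holds at $k=1$ and we are done.

Suppose $\kappa(t)\le0$. Assumption 1 then gives $t>\mu$. Assume that there is a first index $j\in\{1,\dots,K\}$ with $D_j\le0$. We claim that $\kappa(F_{j-1})\le0$ and $F_{j-1}>\mu$. This is clear for $j=1$. For $j>1$, (11) gives $\kappa(F_{j-1})<0\le\kappa(\mu)$, which proves the claim.

Induction in (11) now shows that $F$ is nondecreasing from index $j-1$ onward. This contradicts $F_K\le\mu$. Hence $D_1,\dots,D_K>0$. Since $\kappa(F_K)\ge\kappa(\mu)\ge0$, all later differences are positive too. ∎

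## Appendix B: Proof of Theorem 2

Let $\eta=R/(1-R)<1$. Choose $L$ with $2\eta^L<\varepsilon/2$ and $(1-R)^L\le\varepsilon$. The non-terminal cells are $(i,0)$ for $|i|\le2L$ and $(0,i)$ for $1\le i\le L$. Put $o=(0,0)$. The terminals are as follows.

| Terminal | Cells | Value |
|---|---|---|
| Right goal | $(2L+1,0)$ | $-1$ |
| Left goal | $(-2L-1,0)$ | $-1+\varepsilon/2$ |
| Holes | $(i,-1)$, $L<i\le2L$ | $0$ |
| Trap | $(0,L+1)$ | $1$ |

Moves lead to horizontally or vertically adjacent listed cells.

*The optimal value.* Consider the policy that always moves toward the left goal. The distance to that goal starts at $2L+1$, and it exceeds $3L+1$ at every other terminal. Against any adversary, this distance is dominated by the walk that steps up when the adversary takes over and down otherwise. That walk reaches $0$ before $3L+1$ with probability at least $1-\eta^L$, and its law does not depend on the adversary. Hence

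$$
\limsup_{\gamma\to1}V^\star(o)\le-(1-\varepsilon/2)(1-\eta^L)+\eta^L<-1+\varepsilon.
$$

Fix $\gamma<1$ with $V^\star(o)\le-1+\varepsilon$.

*The PRQ policy.* The trap is the only terminal of positive value, so $\phi$ always takes the unique step toward it. A PRQ policy $\pi$ is optimal in the ordinary MDP (6), in which $\phi$ takes over with probability $R$. Since $W\le\mathbf TW$, Lemma 1 gives $W(o)\le V^\star(o)<0$.

Suppose that $\pi$ moves left at $o$. In the MDP (6), it then never enters the right arm. Because $W(o)<0$, it reaches the left goal with positive probability. Since $\phi$ is symmetric, the mirrored policy has strictly smaller cost, a contradiction. So $\pi$ does not move left at $o$.

Now let the adversary move up at $o$ and push the agent into a hole whenever it can. The left arm is never entered. To reach the right goal, the agent must escape a takeover on its first visit to each of the $L$ cells beside a hole. All other outcomes have nonnegative cost, so $V^\pi(o)\ge-(1-R)^L\ge-\varepsilon$. ∎

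## Appendix C: Proof of Theorem 3

Correctness follows from Theorem 1, and there are at most $n$ rounds. We implement one round in $O(m\log^2n)$ operations. At its start, sort $\partial U$ by $g$. Also compute $t_0$, $t_1$ and the affine functions $P^t_k,A^t_k$ for $k\le K$, which takes $O(n)$ operations.

**Evaluating the slack.** Given $t$, merging the sorted boundary values with $F^t_0>\dots>F^t_K$ yields the boundary depths in sorted order. Compute (4) by Dijkstra's algorithm, in order of decreasing depth. All moves have length one, so a first-in-first-out queue merged with the sorted boundary list replaces the heap. For each state, record a maximizer $z$ in (4) and the distance to it. The sign of $\Delta(t)$ and a minimizing pair are thus found in $O(m)$ operations.

We evaluate only at roots of polynomials of degree at most two, represented symbolically. Every depth is a ratio of affine functions of $t$. Each comparison therefore asks for the sign of a bounded-degree polynomial at such a root. This takes $O(1)$ rational operations, by isolating and squaring the radical. The same is true of comparing two such roots.

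**Finding a zero.** If $\Delta(\nu)=0$, stop. Otherwise maintain an interval $I=(t_-,t_+)$ with $\Delta(t_-)<0<\Delta(t_+)$, initially $(\nu,t_1)$. Stop whenever an evaluation returns zero.

To *refine* $I$ by $O(n)$ polynomials of degree at most two, discard the zero polynomials and sort the roots of the others in $I$. Repeatedly evaluate $\Delta$ at the median remaining root, and replace the endpoint of the same sign. After $O(m\log n)$ operations, each polynomial has constant sign on $I$.

Perform the following refinements.

1. Refine by $t-t_0$. Every $F^t_k$ is now affine on $I$.
2. For all $z\in\partial U$ simultaneously, use binary search to find the largest $k_z\in\{0,\dots,K-1\}$ with $F^t_{k_z}\ge g(z)$. One refinement resolves each of the $O(\log n)$ batches of comparisons. Throughout $I$ we then have
$$
r(z)=k_z+\tau_z(t),\qquad \tau_z(t)=\frac{F^t_{k_z}-g(z)}{F^t_{k_z}-F^t_{k_z+1}}\in[0,1].
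$$
3. Sort the list of all functions $\tau_z$ and $1-\tau_z$, breaking ties by index. Cole's algorithm [18] sorts $O(n)$ items in $O(\log n)$ batches, each with $O(n)$ independent comparisons and $O(n)$ other work. The denominators above are positive, so each comparison is the sign of a polynomial of degree at most two. One refinement resolves each batch. The resulting order is valid throughout $I$.

These $O(\log n)$ refinements cost $O(m\log^2n)$ operations. We claim that one of their evaluations returns zero.

Suppose not. By (4) and (5), $\Delta$ is built by minima and maxima from finitely many expressions $r(z)\pm r(z')+j$, with $z,z'\in\partial U$ and $j\in\mathbb Z$. On the final interval, each expression has the form $\psi-\psi'+j'$, where $\psi,\psi'$ belong to the sorted list and $j'\in\mathbb Z$.

Such an expression is either nonnegative throughout $I$ or nonpositive throughout $I$. For $j'\ne0$ this follows from $0\le\psi,\psi'\le1$, and for $j'=0$ it follows from the sorted order. Being a rational function, the expression vanishes either identically or at finitely many points. Its sign is therefore constant outside a finite set.

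Taking signs commutes with minima and maxima, so the same holds for $\Delta$. But by continuity, $\Delta$ is negative near $t_-$ and positive near $t_+$. This contradiction proves the claim.

**Recovering a rational value.** Let $(s,x)$ attain (5) at the zero. Let $z$ attain (4) for $s$, and put $d=d(s,z)\ge1$. The numbers $F^t(r(s)+j)$, for $j=-1,\dots,d$, satisfy the profile recurrence. By Theorem 1, their values at $j=-1,0,d$ are $V^\star(x)$, $V^\star(s)$ and $g(z)$. Fact 2 in the proof of Lemma 2 then gives

$$
V^\star(s)=a_d+b_dV^\star(x)+b'_d\,g(z),\qquad 0<b_d<1. \tag{12}
$$

The coefficients depend only on $d,\alpha,\beta,c$ and take $O(n)$ operations to compute.

If $x\in\partial U$ or $x=s$, then (12) determines $V^\star(s)$. Otherwise $(x,s)$ also attains (5) and supplies a second equation of the same form, with some distance $d'$. The resulting $2\times2$ system has determinant $1-b_db_{d'}>0$.

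**Bit length.** Each new value is an affine combination of at most two earlier values. Its coefficients come from recurrences of length $O(n)$ in $\alpha,\beta,c$ and at most one $2\times2$ system. Their bit lengths are thus polynomial in the input length, uniformly over the rounds. A common denominator of the solved values, and the corresponding numerators, therefore gain only polynomially many bits per round. All other numbers are bounded-degree rational expressions in solved values and recurrence coefficients. ∎

## Appendix D: Proof of Theorem 4

We add a large potential that makes certain moves unattractive to both players in one direction.

**The graph.** Create nodes $v$, $(v,i)$ and $(v,i,j)$. Join each node $u$ to two new companion states $u^\downarrow$ and $u^\uparrow$. In addition, join

- $v^\uparrow$ to every $(v,i)$;
- $(v,i)^\downarrow$ to every $(v,i,j)$;
- $(v,i,j)^\uparrow$ to $v^+_{ij}$, and $(v,i,j)^\downarrow$ to $v^-_{ij}$.

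All edges are undirected, and $m=O(N)$. Assign heights $H$ as follows.

| Node $u$ | $H(u)$ | $H(u^\downarrow)$ | $H(u^\uparrow)$ | Heights of other neighbors of $u$ |
|---|---|---|---|---|
| $v$ | $0$ | $-4$ | $4$ | $\pm3$ |
| $(v,i)$ | $1$ | $-2$ | $5$ | $4$ |
| $(v,i,j)$ | $-1$ | $-3$ | $3$ | $-2$ |

Let $\mathcal N_s^-$ and $\mathcal N_s^+$ be the sets of lowest and highest neighbors of $s$, and define

$$
\mathbf Lw(s)=\alpha\min_{\mathcal N_s^-}w+\beta\max_{\mathcal N_s^+}w.
$$

By the table, $\mathcal N_u^-=\{u^\downarrow\}$ and $\mathcal N_u^+=\{u^\uparrow\}$ for every node $u$.

**The discount factor.** Put $(\theta_1,\theta_2,\theta_3)=(\beta^2,\alpha^2,\beta\gamma)$ and $\lambda_k=\theta_k/(1-\gamma^2+\theta_k)$. Each $\theta_k$ is a positive constant times $\gamma^2$, so each $\lambda_k$ increases continuously from $0$ to $1$ with $\gamma$. Choose $\gamma$ such that $\lambda_1\lambda_2\lambda_3=\lambda$. This equation has degree at most three in $\gamma^2$.

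**The values.** Let $E_{vij}$ denote the bracket in (7). On nodes, set

$$
w(v)=W(v),\qquad w(v,i,j)=\lambda_3E_{vij},\qquad w(v,i)=\lambda_2\min_jw(v,i,j).
$$

Then $w(v)=b(v)+\lambda_1\max_iw(v,i)$. On companions, whose neighbors are all nodes, set $w=\mathbf Lw$. Substituting the companions' values gives

$$
\begin{aligned}
\mathbf Lw(v)&=(\gamma^2-\theta_1)\,w(v)+\theta_1\max_iw(v,i),\\
\mathbf Lw(v,i)&=(\gamma^2-\theta_2)\,w(v,i)+\theta_2\min_jw(v,i,j),\\
\mathbf Lw(v,i,j)&=(\gamma^2-\theta_3)\,w(v,i,j)+\theta_3E_{vij}.
\end{aligned}
$$

Thus $w=\tilde b+\mathbf Lw$ everywhere, where $\tilde b(v)=(1-\gamma^2+\theta_1)b(v)$ at positions and $\tilde b=0$ elsewhere. Also $\|w\|_\infty\le\|b\|_\infty/(1-\lambda)$.

**The costs.** Let $M=1+2\|b\|_\infty/(1-\lambda)$, and set

$$
c(s)=\tilde b(s)+M\Big(H(s)-\alpha\min_{\mathcal N_s}H-\beta\max_{\mathcal N_s}H\Big).
$$

These costs are computed without knowing $W$. Heights are integers and $M>2\|w\|_\infty$. Hence $V=MH+w$ attains its minimum over $\mathcal N_s$ in $\mathcal N_s^-$, and its maximum in $\mathcal N_s^+$. It follows that

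$$
\mathbf TV=MH+\tilde b+\mathbf Lw=V.
$$

Since $\gamma<1$, we have $V=V^\star$. Positions have height zero, so $V^\star(v)=W(v)$. ∎
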